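\documentclass[aps,pre,onecolumn,10pt,a4paper,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\Num}{\mathcal N}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\SoS}{SoS}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Near-Maximal Sum-of-Squares Gaps for Random $K$-SAT\\of Large Logarithmic Width and Self-Referential Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the sum-of-squares hierarchy for the number of violated clauses of a random $K$-SAT formula on $N$ variables, motivated by the exhaustive-search hypothesis for self-referential satisfiability. The hierarchy is known to be exact at level $\lceil(N+K-1)/2\rceil$. For every $0<\delta<1/2$ and $A\ge1$ we find constants $C,c>0$ with the following property. If $C\ln N\le K\le N/C$ and there are at most $N^A2^K$ clauses, then with high probability the lower bound obtained at level $(1/2-\delta)N$ is at most $e^{-cN}$. This density range contains the critical window. For $A>1$ it also contains formulas in which every assignment violates nearly the average number of clauses. Reaching the bound one therefore requires moment matrices of nearly exhaustive size. The same estimate holds for the unsatisfiable companions produced by self-referential blocking, when the constant in the logarithmic width is large in terms of $\delta$. The proof follows each clause by a small rotation that undoes its effect on low-degree functions. We bound the value of the relaxation and do not show that it is exactly zero.
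\end{abstract}
\maketitle

\section{Introduction}
Random $K$-SAT with $K=\lceil(1+\varepsilon)\log_2N\rceil$ has a Poisson number of solutions in its critical window. Fang et al.~\cite{FLL26} use this fact to pair uniquely satisfiable formulas with unsatisfiable companions that differ in one clause. They propose that these self-referential instances require exhaustive search, and the hypothesis has since been used to derive fine-grained lower bounds~\cite{Z26}. Zhao~\cite{Zhao26} describes the underlying geometry: near the threshold a typical solution is isolated on a linear distance scale, and distinct critical solutions are about $N/2$ apart.

Isolation shows that neighboring solutions do not lead to a witness. It leaves open whether a global relaxation can detect that a witness is absent. We answer this question for the value of the sum-of-squares hierarchy~\cite{L01,P00}, when the width constant is large. Let $V_F(x)$ count the clauses of $F$ violated by $x\in\{\pm1\}^N$, and put
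\begin{equation}\label{eq:sos}
 \SoS_\ell(F)=\sup\Bigl\{y:\ V_F-y=\textstyle\sum_kf_k^2\ \text{on }\{\pm1\}^N,\ \deg f_k\le\ell\Bigr\}.
\end{equation}
We call $\ell$ the level, so that the polynomial degree is $2\ell$. The associated semidefinite program has matrices of order $\sum_{j\le\ell}\binom Nj$. Sakaue, Takeda, Kim, and Ito~\cite{STKI17}, extending~\cite{FSP16}, proved that
\begin{equation}\label{eq:exact}
 \SoS_\ell(F)=\min_xV_F(x)\qquad\text{for }\ell\ge\lceil(N+K-1)/2\rceil .
\end{equation}
At that level the matrices are as large as the search space, up to a factor two. The question is whether a level smaller by a constant factor already helps.

\paragraph{Linear-degree lower bounds.}
Grigoriev~\cite{G01} and Schoenebeck~\cite{S08} proved that random parity and SAT instances of fixed width and linear density require degree $\Omega(N)$. Kothari, Mori, O'Donnell, and Witmer~\cite{KMOW17} treated general predicates and densities, and recent work sharpens the tradeoff for fixed-width XOR~\cite{XOR26}. These results concern the order of the degree. For exhaustive search the constant in front of $N$ is decisive. Laurent~\cite{La03} and Kurpisz, Lepp\"anen, and Mastrolilli~\cite{KLM16} showed that exactness can require the last level, using specially chosen symmetric polynomials.

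\paragraph{Near-exhaustive bounds.}
Beck and Impagliazzo~\cite{BI13} constructed formulas that require nearly exhaustive regular resolution refutations. The closest result for random formulas is due to Conneryd~\cite{C26}. He shows that polynomial calculus needs degree $N/2-O(N/\sqrt{\log N})$ at logarithmic width, and that a degree slightly below $N/2$ suffices. A polynomial calculus lower bound does not provide the positivity needed for~\eqref{eq:sos}. We know of no earlier sum-of-squares lower bound for random $K$-SAT at polynomial degree close to $N$.

\paragraph{Main results.}
Fix $0<\delta<1/2$ and $A\ge1$. There are constants $C=C(\delta,A)$ and $c=c(\delta)>0$ for which the following statements hold with high probability.
\begin{enumerate}
\item \emph{An exponentially small bound until nearly the last level.} If $C\ln N\le K\le N/C$ and $F$ has $M\le N^A2^K$ clauses, then $\SoS_{(1/2-\delta)N}(F)\le e^{-cN}$ (Theorem~\ref{thm:main}). If $\ln N\ll K\ll N$ and $N2^K\le M\le N^A2^K$, the first level at which the bound reaches one is $(1/2+o(1))N$. Exactness is reached at the same leading order (Corollary~\ref{cor:sharp}).
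\item \emph{Blocking is nearly invisible to the relaxation.} In the critical ensemble of~\cite{FLL26,Zhao26} with $\varepsilon\ge\varepsilon_0(\delta)$, an exponentially small bound holds simultaneously for all formulas obtained by replacing one clause. This includes every self-referential companion (Corollary~\ref{cor:blocking}).
\end{enumerate}
We do not prove that the value is zero, and we do not cover small fixed $\varepsilon$. Section~\ref{sec:discussion} returns to both restrictions.

\paragraph{Physical interpretation.}
Regard the Fourier degree as a particle number. Imposing a clause on a state of low degree creates, with small amplitude, an excitation occupying about half of the clause's variables. A small rotation removes this excitation. On states of particle density below $1/2$, the rotation hardly changes the variables themselves. The clauses can therefore be imposed one after another while low-degree states stay of low degree, even after the true solutions have disappeared.

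The rotation is in the spirit of Schrieffer--Wolff transformations and flow equations~\cite{SW66,W94}. The pseudo-distribution itself is the truncated planted density of pseudo-calibration~\cite{BHKKMP19}. The new part is the proof that it is positive up to nearly the last level.

Section~\ref{sec:model} introduces the density and the matrix estimates. Section~\ref{sec:rotation} constructs the rotated variables, and Section~\ref{sec:positive} uses them to prove positivity. Section~\ref{sec:gap} derives the gap theorems. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss their scope.

\section{Random ensemble, truncated density, and matrix estimates}\label{sec:model}
\subsection{Clauses, levels, and constants}
The $M$ clauses are independent. Clause $t$ consists of a uniform $K$-set $S_t\subseteq[N]$ and independent uniform signs $z_{t,i}$, $i\in S_t$. Put
\[
 p=2^{-K},\qquad q=1-p,\qquad v_t(x)=\prod_{i\in S_t}\frac{1+z_{t,i}x_i}2,\qquad h_t=\frac{p-v_t}{q}.
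\]
Thus $V_F=\sum_tv_t$ and $1+h_t=(1-v_t)/q$. Each $h_t(x)$ has mean zero over the signs. We write $\langle f\rangle$ for the uniform average over $x$, and $\E$ for expectation over clauses.

Operators act on functions on the cube, with orthonormal basis $\chi_T=\prod_{i\in T}x_i$. The \emph{level} of $\chi_T$ is $|T|$, and \emph{diagonal} refers to this basis. A function is identified with its multiplication operator. We write $X_i$ for multiplication by $x_i$, and $P_t$ for multiplication by $v_t$. Let $n_i$ project onto the span of the $\chi_T$ with $i\in T$, and put $\Num_S=\sum_{i\in S}n_i$ and $\Num=\Num_{[N]}$. Let $\Pi_{\le w}$ project onto levels at most $w$. The \emph{bandwidth} of an operator is the largest change of level among its nonzero entries. The norm $\|\cdot\|$ is the operator norm.

Fix $\delta$ and $A$, and set
\[
 d=\delta/9,\qquad \ell_k=\bigl(\tfrac12-(9-k)d\bigr)N,\qquad \Pi_k=\Pi_{\le\ell_k}\qquad(0\le k\le5).
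\]
The target level is $\ell_0=(1/2-\delta)N$. Choose $\kappa\in(0,d/2]$ with $(2e/\kappa)^\kappa\le e^{d^2/4}$, and then $\gamma\in(0,d/2]$ with $(2\gamma)^{\kappa/10}\le1/16$. Put
\[
 s=\frac{d^3\gamma}{2000},\quad c_0=sd,\quad \nu=\frac{20}{c_0},\quad
 j_0=\Bigl\lfloor\frac{\gamma N}K\Bigr\rfloor,\quad
 J=\Bigl\lceil\frac{200N}{c_0d^2K}\Bigr\rceil,\quad \lambda=N^A.
\]
In particular $s^2\nu\le d^2/100$ and $2^{N/\nu}\le e^{c_0N/28}$. Throughout Sections~\ref{sec:model}--\ref{sec:positive} we assume
\begin{equation}\label{eq:range}
 C\ln N\le K\le N/C,\qquad Mp\le\lambda,
\end{equation}
where $C$ is chosen last and $N$ is large. For any prescribed $\eta=\eta(\delta)>0$, a large $C$ gives
\begin{equation}\label{eq:absorb}
 \lambda N\le e^{\eta K},\qquad M\le4^K\le e^{\eta N},\qquad(\lambda N)^J\le e^{\eta N}.
\end{equation}
It also gives $K\le\gamma N/4$ and $(j_0+3)K\le dN$. We use these facts without further comment. Constants in $O(\cdot)$ depend only on $\delta$.

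For a $K$-set $S$, define diagonal projections
\[
 Q_S=\mathbf 1\bigl[\Num_S\ge(\tfrac12-2d)K\bigr],\qquad \bar Q_S=1-Q_S,\qquad
 Q_S^+=\mathbf 1\bigl[\Num_S\ge(\tfrac12-3d)K\bigr].
\]
For uniform $S$, $|T|\le\beta N$, and $y\ge0$, Hoeffding's bound for sampling without replacement~\cite{H63} gives
\begin{equation}\label{eq:hoeffding}
 \E e^{y|T\cap S|}\le e^{y\beta K+y^2K/8},\qquad\text{and hence}\qquad \|\Pi_5\,\E Q_S^+\,\Pi_5\|\le e^{-2d^2K}.
\end{equation}
Let $P$ be the violation operator of a clause on $S$. On each block spanned by $\{\chi_{T\triangle R}:R\subseteq S\}$, it is the projection onto a unit vector with entries $\pm2^{-K/2}$. Consequently
\begin{equation}\label{eq:mu}
 P\bar Q_SP=\mu P,\qquad p\le\mu:=\Pp\bigl(\operatorname{Bin}(K,\tfrac12)<(\tfrac12-2d)K\bigr)\le e^{-8d^2K}.
\end{equation}

\subsection{Truncation and collision estimates}
The product $\prod_t(1+h_t)$ is a multiple of the indicator of the solution set. With $e_j$ the elementary symmetric polynomial, we keep its first $J$ orders:
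\[
 \psi=\sum_{j<J}e_j(h_1,\dots,h_M).
\]
\begin{lemma}[Normalization and energy]\label{lem:psi}
With high probability, for all $i$ and $t$,
\[
 |\langle\psi\rangle-1|\le\tfrac1{10},\qquad|\langle\psi x_i\rangle|\le\tfrac1{10},\qquad|\langle\psi v_t\rangle|\le e^{-N/40}.
\]
\end{lemma}
\begin{proof}
For assignments $x,x'$ at distance $r$, the collision formula used in~\cite{FLL26,Zhao26} gives
\[
 \E[h_t(x)h_t(x')]=\frac p{q^2}\left(\binom{N-r}K\Big/\binom NK-p\right).
\]
Its absolute value is at most $2p$, and at most $2p(3/4)^K$ when $r\ge N/4$. A uniform pair has $r<N/4$ with probability at most $e^{-N/8}$. Let $|g|\le1$ be independent of the clauses in an index set $I$. Orthogonality of distinct products of the $h_t$ yields, for $1\le j<J$,
\[
 \E\langle g\,e_j(h_I)\rangle^2\le\bigl(2\lambda(3/4)^K\bigr)^j+e^{-N/8}(2\lambda)^j\le e^{-jK/4}+e^{-N/9}.
\]
Different orders are orthogonal. Chebyshev's inequality with $g=1$ and $g=x_i$ proves the first two bounds.

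Since $v_th_t=-v_t$, the sum defining $v_t\psi$ telescopes to $v_t\,e_{J-1}((h_u)_{u\ne t})$. As $J-1\ge N/K$, we get $\E\langle\psi v_t\rangle^2\le2e^{-N/9}$. A union bound over $t$ proves the last claim.
\end{proof}
The remaining task is to show that $\langle\psi f^2\rangle$ is nearly nonnegative for all normalized $f$ of degree at most $\ell_0$.

\subsection{Operators depending on a fresh clause}
For a matrix $Z$ depending on one random clause $(S,z)$, let $\|Z\|_\infty$ be its largest operator norm, and define the norm
\[
 \|Z\|_*=\max\bigl\{\|Z\|_\infty,\ p^{-1/2}\|\E Z^*Z\|^{1/2},\ p^{-1/2}\|\E ZZ^*\|^{1/2}\bigr\}.
\]
For $m\ge2$, the definition and Cauchy--Schwarz give
\begin{equation}\label{eq:product}
 \max\bigl\{\|Z_1\cdots Z_m\|_*,\ p^{-1}\|\E Z_1\cdots Z_m\|\bigr\}
 \le\|Z_1\|_*\,\|Z_m\|_*\prod_{1<k<m}\|Z_k\|_\infty .
\end{equation}
For a family $\mathbf Y=(Y_i)$ of matrices, put $P(\mathbf Y)=\prod_{i\in S}(1+z_iY_i)/2$, in increasing order of $i$. We write $P_t(\mathbf Y)$ when the clause is clause $t$. Thus $P_t=P_t(\mathbf X)$.

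\begin{lemma}[Clause words]\label{lem:word}
Suppose that $Y_i,Y_i'$ do not depend on the signs, that $\|Y_i\|,\|Y_i'\|\le a$ with $a\ge1$, and that $\|Y_i-Y_i'\|\le\epsilon$. Then, conditionally on $S$,
\[
 \E_zP(\mathbf Y)=pI,\qquad\|P(\mathbf Y)\|_*\le a^K,\qquad\|P(\mathbf Y)-P(\mathbf Y')\|_*\le K\epsilon a^K.
\]
\end{lemma}
\begin{proof}
The signs are independent, and each factor $f$ has mean $I/2$. Moreover $\|f\|\le a$, and $\E f^*f$ and $\E ff^*$ are at most $a^2I/2$. Average the factors of $P(\mathbf Y)^*P(\mathbf Y)$ from the innermost pair outward, and do the same for $P(\mathbf Y)P(\mathbf Y)^*$. For the difference, telescope into $K$ words, each containing one factor $z_i(Y_i-Y_i')/2$.
\end{proof}
Because these bounds are conditional on $S$, they persist under multiplication by contractions that depend only on $S$.

We use two martingale inequalities. Let $Z_1,\dots,Z_M$ be $n\times n$ martingale differences, and put $\Sigma_c=\sum_t\E_{t-1}Z_t^*Z_t$ and $\Sigma_r=\sum_t\E_{t-1}Z_tZ_t^*$. If $\|Z_t\|\le R$ and $\|\Sigma_c\|,\|\Sigma_r\|\le\sigma^2$ almost surely, the matrix Freedman inequality~\cite{T11} states that
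\begin{equation}\label{eq:freedman}
 \Pp\Bigl(\max_t\Bigl\|\sum_{u\le t}Z_u\Bigr\|\ge y\Bigr)\le2n\exp\Bigl(-\frac{y^2}{2\sigma^2+2Ry/3}\Bigr).
\end{equation}
Write $\|Z\|_\nu=(\E\tr|Z|^\nu)^{1/\nu}$. The Burkholder--Rosenthal inequality of Junge and Xu~\cite{JX03} states that, with a constant depending only on $\nu\ge2$,
\begin{equation}\label{eq:jx}
 \Bigl\|\sum_tZ_t\Bigr\|_\nu\le O(1)\max\Bigl\{\Bigl(\sum_t\|Z_t\|_\nu^\nu\Bigr)^{1/\nu},\ \|\Sigma_c\|_{\nu/2}^{1/2},\ \|\Sigma_r\|_{\nu/2}^{1/2}\Bigr\}.
\end{equation}
Finally, for a random matrix $Z$ and a fixed matrix $L$,
\begin{equation}\label{eq:interp}
\begin{aligned}
 \|ZL\|_\nu&\le\|Z\|_\infty^{1-2/\nu}\,\|\E Z^*Z\|^{1/\nu}\,\|L\|_\nu,\\
 \|\E ZLL^*Z^*\|_{\nu/2}&\le\|\E Z^*Z\|^{2/\nu}\,\|\E ZZ^*\|^{1-2/\nu}\,\|L\|_\nu^2 .
\end{aligned}
\end{equation}
Both follow by Riesz--Thorin interpolation for Schatten classes. Interpolate $L\mapsto ZL$ between exponents $2$ and $\infty$, and the completely positive map $Y\mapsto\E ZYZ^*$ between exponents $1$ and $\infty$.

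\section{Rotated variables at low levels}\label{sec:rotation}
\subsection{A formal sequence of rotations}
Write $Q_t=Q_{S_t}$. Define formal power series in $\phi$ by $\widehat X_i^0=X_i$ and
\begin{equation}\label{eq:rotation}
 \widehat P_t=P_t(\widehat{\mathbf X}^{t-1}),\qquad\widehat G_t=[Q_t,\widehat P_t],\qquad
 \widehat X_i^t=e^{\phi\widehat G_t}\widehat X_i^{t-1}e^{-\phi\widehat G_t}=\sum_{j\ge0}\phi^j\widehat X_{i,j}^t .
\end{equation}
By induction, the $\widehat X_i^t$ are commuting real symmetric involutions, $\widehat P_t$ is a symmetric idempotent, and $\widehat G_t$ is antisymmetric. Since $\widehat P_t$ commutes with $\widehat X_i^{t-1}$,
\begin{equation}\label{eq:bracket}
 \widehat X_i^t=\widehat X_i^{t-1}+\sum_{r\ge1}\frac{\phi^r}{r!}\ad_{\widehat G_t}^{\,r-1}\bigl[[Q_t,\widehat X_i^{t-1}],\widehat P_t\bigr],
\end{equation}
where $\ad_GY=[G,Y]$.

We will show that the first $j_0$ coefficients decay geometrically on low levels. The double commutator is small when the earlier clauses involved in it cover few variables of $S_t$. To keep track of how often this happens, we mark such steps by a complex parameter $\zeta$.

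\subsection{The marked recursion}
We work modulo $\phi^{j_0+1}$, and represent $\phi$ by the nilpotent shift on an auxiliary factor $\mathbb C^{j_0+1}$. Then $\|\phi\|\le1$, and the norm of a series bounds the norm of each coefficient.

For every deleted set $U\subseteq[N]$, start from $Y_i^{0,U}=X_i$. If $S_t$ meets $U$, put $Y_i^{t,U}=Y_i^{t-1,U}$. Otherwise define
\begin{align*}
 \Delta_i(\mathbf Y)&=\Pi_5\bigl[[Q_t,Y_i],P_t(\mathbf Y)\bigr]\Pi_5,\qquad G(\mathbf Y)=\Pi_5[Q_t,P_t(\mathbf Y)]\Pi_5,\\
 \Delta_i^{\rm sm}&=\sum_{\substack{B\subseteq S_t\\|B|\le\kappa K}}\ \sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\Delta_i\bigl(\mathbf Y^{t-1,\,U\cup(S_t\setminus B')}\bigr),\\
 \Delta_i^\zeta&=\zeta\Delta_i^{\rm sm}+\zeta^{-3}\bigl(\Delta_i(\mathbf Y^{t-1,U})-\Delta_i^{\rm sm}\bigr),\qquad
 G^\zeta=\zeta G(\mathbf X)+\bigl(G(\mathbf Y^{t-1,U})-G(\mathbf X)\bigr),
\end{align*}
and set
\begin{equation}\label{eq:marked}
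 Y_i^{t,U}=Y_i^{t-1,U}+\sum_{r\ge1}\frac{\phi^r}{r!}\ad_{G^\zeta}^{\,r-1}\Delta_i^\zeta .
\end{equation}
Induction on $t$, simultaneously for all $U$, gives the locality property
\begin{equation}\label{eq:local}
 Y_i^{t,U}=X_i\quad(i\in U),\qquad[Y_i^{t,U},n_k]=0\quad(i\notin U,\ k\in U).
\end{equation}
Indeed, every clause that is applied avoids $U$. If $i\in U$, then $[Q_t,X_i]=0$ and the increment vanishes. If $i\notin U$, every factor in the increment commutes with $n_k$ for $k\in U$.

\begin{lemma}[Boundedness of the marked recursion]\label{lem:marked}
Put $\zeta_0=e^{d^2K/8}$ and fix $\zeta$ with $|\zeta|=\zeta_0$. With probability at least $1-e^{-N}$,
\[
 \|Y_i^{t,U}-X_i\|\le\zeta_0^{-1/2}\qquad\text{for all }t,U,i.
\]
\end{lemma}
\begin{proof}
Stop all the recursions at the first time the bound fails. We estimate one increment up to and including that time, conditionally on the earlier clauses. Lemma~\ref{lem:word} applies with $a^K\le2$. We drop the index $t$ from $S$ and $Q$.

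Consider one summand of $\Delta_i^{\rm sm}$. Put $S'=S\setminus B'$, so that $|S'|\ge(1-\kappa)K$, and write $\mathbf Y=\mathbf Y^{t-1,U\cup S'}$ and $w=P_t(\mathbf Y)$. By~\eqref{eq:local}, $Y_i$ changes $\Num_{S'}$ by at most one. A nonzero entry of $[Q,Y_i]$ joins a basis state in the range of $Q$ to one outside it. On both states,
\[
 (\tfrac12-2d-\kappa)K-1\le\Num_{S'}\le(\tfrac12-2d)K+1 .
\]
Let $Q^-=\mathbf 1[\Num_{S'}\le(\tfrac12-2d)K+1]$. It follows that $[Q,Y_i]$ is unchanged by multiplication on either side by $Q_S^+$ or by $Q^-$.

For $k\in S'$, the corresponding factor of $w$ is $f_k=(1+z_kX_k)/2$, and $n_k$ commutes with every other factor. Hence $e^{-d\Num_{S'}}w$ is the word in which each such $f_k$ is replaced by $e^{-dn_k}f_k$. We have $f_ke^{-2dn_k}f_k=\frac12(1+e^{-2d})f_k$. Averaging as in Lemma~\ref{lem:word} gives
\[
 \max\bigl\{\|Q^-w\|^2,\ p^{-1}\|\E_zw^*Q^-w\|\bigr\}
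 \le4e^{2d((1/2-2d)K+1)}\Bigl(\frac{1+e^{-2d}}2\Bigr)^{(1-\kappa)K}=O(e^{-3d^2K}).
\]
This bounds the norm of $Z=[Q,Y_i]w$, and also $\E Z^*Z$. For the other variance, $\E_zZZ^*\preceq O(p)Q_S^+$, and~\eqref{eq:hoeffding} applies after compression by $\Pi_5$. Thus $\|\Pi_5Z\Pi_5\|_*=O(e^{-d^2K})$. The product in the opposite order is treated in the same way.

Index the summands of $\Delta_i^{\rm sm}$ by positions within the clause. There are at most $(2e/\kappa)^{\kappa K}\le e^{d^2K/4}$ of them, so $\|\Delta_i^{\rm sm}\|_*\le\zeta_0^{-4}$. Lemma~\ref{lem:word} gives $\|\Delta_i(\mathbf Y^{t-1,U})\|_*=O(1)$. It also shows that each double commutator has mean zero over the signs. Therefore
\[
 \|\Delta_i^\zeta\|_*=O(\zeta_0^{-3}),\qquad\E\Delta_i^\zeta=0 .
\]
By~\eqref{eq:mu}, $\|G(\mathbf X)\|_\infty\le\sqrt\mu$. Together with Lemma~\ref{lem:word}, this gives $\|G^\zeta\|_\infty\le1$ and $\|G^\zeta\|_*\le3\zeta_0$.

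The $r$th term of~\eqref{eq:marked} is a sum of $2^{r-1}$ products. By~\eqref{eq:product}, the whole increment has $\|\cdot\|_*$-norm $O(\zeta_0^{-1})$ and mean of norm $O(p\zeta_0^{-1})$. The accumulated mean is $O(\lambda\zeta_0^{-1})\le\zeta_0^{-1/2}/2$. Apply~\eqref{eq:freedman} to the centered increments, with $R=O(\zeta_0^{-1})$, $\sigma^2=O(\lambda\zeta_0^{-2})$, and $y=\zeta_0^{-1/2}/2$. The exponent is at most $-N^2$. This absorbs the dimension $(j_0+1)2^N$ and the $N2^N$ choices of $(i,U)$.
\end{proof}

\subsection{Decay of the coefficients}
The marks are counted using a standard expansion property, of the kind introduced for random formulas in~\cite{CS88}.
\begin{lemma}[Private variables]\label{lem:private}
Put $m=\lfloor\kappa K/9\rfloor$. With high probability, every set $I$ of at most $j_0$ clause indices admits disjoint sets $O_t\subseteq S_t$, $t\in I$, with $|O_t|=K-m$.
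\end{lemma}
Appendix~\ref{app:private} contains the proof.

\begin{proposition}[Geometric decay]\label{prop:decay}
The coefficient $\widehat X_{i,j}^t$ has bandwidth at most $jK+1$. Put $\xi=e^{-d^2K/32}$. With high probability,
\begin{equation}\label{eq:decay}
 \|\widehat X_{i,j}^t\Pi_4\|\le2\xi^j\qquad\text{for all }t\le M,\ i\le N,\ 1\le j\le j_0 .
\end{equation}
\end{proposition}
\begin{proof}
Expand~\eqref{eq:marked} completely. Each resulting term is an \emph{increment}, defined recursively as follows. An increment of time $u$ is a product of one factor $\Delta$ and some factors $G$ from step $u$. Each letter $Y_k^{u-1}$ in these factors is replaced either by $X_k$ or by an increment of an earlier time. The increments within a term form a rooted tree, along which the times strictly decrease.

Call an increment of time $u$ \emph{good} if the clauses of the increments nested in its factor $\Delta$ cover at most $\kappa K$ variables of $S_u$. Otherwise call it \emph{bad}. Call a factor $G$ \emph{bare} if no increment is nested in it. We claim that $Y_i^{t,U}-X_i$ is the sum of all terms whose clauses avoid $U$, each multiplied by $\zeta^k$ with
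\[
 k=\#\text{good}-3\,\#\text{bad}+\#\text{bare}.
\]
This follows by induction. Deleting $S_t\setminus B'$ retains exactly the terms whose nested clauses meet $S_t$ inside $B'$. The alternating sum over $B'\subseteq B$ selects those that meet it exactly in $B$. Hence $\Delta_i^{\rm sm}$ is the good part of $\Delta_i$. Likewise $G(\mathbf X)$ is the bare part of $G$.

Consider a term of order $j\le j_0$ in $\phi$, containing $n\le j$ increments. Apply Lemma~\ref{lem:private} to its set of clause indices. A bad increment of time $u$ has more than $8m$ variables $v\in O_u$ that occur in clauses nested below it. For each such $v$, choose a nested increment, of time $u'$, with $v\in S_{u'}$. Since $u'\ne u$, we have $v\in S_{u'}\setminus O_{u'}$.

The chosen increment and $v$ determine the bad increment. Indeed, $v$ determines $u$, and an increment has at most one ancestor of a given time. Each increment has only $m$ nonprivate variables. Therefore $8m\,\#\text{bad}\le mn$, and
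\[
 k=n-4\,\#\text{bad}+\#\text{bare}\ge n/2+\#\text{bare}.
\]
Every nonbare factor $G$ has an increment directly nested in it, so there are at most $n$ such factors. Each factor $\Delta$ or $G$ carries one power of $\phi$. Hence $j\le2n+\#\text{bare}\le4k$.

The coefficient of $\phi^j$ in $Y_i^{t,\varnothing}$ thus has the form $\sum_{j/4\le k\le j}\zeta^kY_{j,k}$. Apply Lemma~\ref{lem:marked} at $j_0+1$ equally spaced points of the circle $|\zeta|=\zeta_0$. Discrete Fourier inversion gives $\|Y_{j,k}\|\le\zeta_0^{-k}$. At $\zeta=1$, the coefficient therefore has norm at most $2\zeta_0^{-j/4}=2\xi^j$.

At $\zeta=1$ and $U=\varnothing$, recursion~\eqref{eq:marked} is~\eqref{eq:bracket} with projections $\Pi_5$ inserted. A term of order $j$ is a product of diagonal matrices and letters $X_k$, where $k$ is $i$ or belongs to one of at most $j$ clauses. All its intermediate levels are therefore within $jK+1$ of the input level. This proves the bandwidth bound. It also shows that the inserted projections act trivially on inputs of level at most $\ell_4$ when $j\le j_0$, which proves~\eqref{eq:decay}.
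\end{proof}

\subsection{Truncation at the physical parameter}
If the bounds~\eqref{eq:decay} hold at time $t$, put
\[
 \mathsf X_i^t(\phi)=X_i+\sum_{j=1}^{j_0}\phi^j\,\Pi_4\widehat X_{i,j}^t\Pi_4 .
\]
Otherwise put $\mathsf X_i^t(\phi)=X_i$. Here $\phi$ is a complex number. Define
\[
 \mathsf P_t(\phi)=P_t\bigl((\mathsf X_i^{t-1}(\phi))_i\bigr),\qquad
 \mathsf W_t(\phi)=q^{-1/2}\,\Pi_4\,e^{\phi[Q_t,\mathsf P_t(\phi)]}\bigl(1-\mathsf P_t(\phi)\bigr)\Pi_4 .
\]
Write $\widetilde X_i^t$, $\widetilde P_t$, and $W_t$ for the values at $\phi=1$. They depend only on the first $t$ clauses. The operator $W_t$ imposes clause $t$ and then applies its rotation.

\begin{lemma}[Approximate relations]\label{lem:relations}
The matrices $\widetilde X_i^t$ are real symmetric, and for $\sigma\in\{0,s\}$,
\begin{equation}\label{eq:close}
 \|e^{\sigma\Num}(\widetilde X_i^t-X_i)e^{-\sigma\Num}\|\le4\xi e^{2sK}.
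\end{equation}
The defects
\[
 \Theta_{t,i}=\widetilde X_i^tW_t-W_t\widetilde X_i^{t-1},\qquad
 \Theta_t'=W_t^\T W_t-q^{-1}(1-\widetilde P_t)
\]
have norm $O(1)$. With high probability, $\|\Theta_{t,i}\Pi_3\|$ and $\|\Theta_t'\Pi_3\|$ are at most $e^{-c_0N}$ for all $t,i$.
\end{lemma}
\begin{proof}
If $Y$ has bandwidth $b$, then $\|e^{\sigma\Num}Ye^{-\sigma\Num}\|\le e^{\sigma b}\|Y\|$. This is the maximum principle for the Laurent polynomial $u\mapsto u^{\Num}Yu^{-\Num}$, whose norm is constant on $|u|=1$. Summing over $j$ proves~\eqref{eq:close}.

For $|\phi|\le\xi^{-1/3}$ we have $\|\mathsf X_i^t(\phi)-X_i\|\le4\xi^{2/3}$. Therefore
\[
 \|\phi[Q_t,\mathsf P_t(\phi)]\|\le\xi^{-1/3}\bigl(\sqrt\mu+O(K\xi^{2/3})\bigr)\le1 .
\]
Both defects, formed with $\phi$ in place of $1$, are thus analytic and $O(1)$ on this disc.

For the exact series~\eqref{eq:rotation}, without projections, both defects vanish identically. In a Taylor coefficient of order $j\le j_0$, all intermediate levels are within $(j+3)K\le dN$ of the input level. On inputs of level at most $\ell_3$, the projections $\Pi_4$ therefore have no effect. When~\eqref{eq:decay} holds, the Taylor coefficients of orders up to $j_0$ consequently vanish on these inputs. Cauchy's estimate bounds the value at $\phi=1$ by $O(\xi^{j_0/3})\le e^{-d^2\gamma N/200}\le e^{-c_0N}$.
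\end{proof}

\section{Positivity of the truncated density}\label{sec:positive}
\subsection{Low-degree states remain of low degree}
For $u<t$ put $\Lambda_{u,t}=W_t\cdots W_{u+1}$, and put $\Lambda_{t,t}=I$ and $\Lambda_t=\Lambda_{0,t}$. The rotation was chosen so that $W_t$ hardly changes a typical low-degree state.

\begin{lemma}[One clause]\label{lem:step}
Let $\sigma\in\{0,s\}$ and $Z=e^{\sigma\Num}(W_t-\Pi_4)e^{-\sigma\Num}$. Conditionally on the earlier clauses,
\[
 \|\E Z\|,\ \|\E Z^*Z\|\le p\,e^{-d^2K/100},\qquad
 \|Z\|_\infty=O(e^{s^2K/2}),\qquad\|\E ZZ^*\|=O(p\,e^{s^2K}).
\]
\end{lemma}
Appendix~\ref{app:step} gives the calculation.

\begin{proposition}[Norm and range]\label{prop:range}
Put $b=2^{2N/\nu}\le e^{c_0N/14}$. With high probability, for all $u\le t\le M$,
\[
 \|\Lambda_{u,t}\|\le b,\qquad\|(1-\Pi_3)\Lambda_t\Pi_2\|\le b\,e^{-c_0N}.
\]
\end{proposition}
\begin{proof}
Fix $u$ and $\sigma\in\{0,s\}$, and put $L_t=e^{\sigma\Num}\Lambda_{u,t}\Pi_4e^{-\sigma\Num}$. Then $L_u=\Pi_4$ and $L_t=L_{t-1}+Z_tL_{t-1}$, with $Z_t$ as in Lemma~\ref{lem:step}. Let $a=\max_t\|L_t\|_\nu$, which is finite.

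The conditional means of the increments contribute at most $\lambda e^{-d^2K/100}a$ to $\|L_t\|_\nu$. Apply~\eqref{eq:jx} to the centered increments. Centering decreases the conditional second moments and at most doubles the first term of~\eqref{eq:jx}. By Lemma~\ref{lem:step} and~\eqref{eq:interp}, each of the three terms is at most
\[
 O(\sqrt\lambda)\exp\Bigl(-\frac{d^2K}{100\nu}+\frac{s^2K}2\Bigr)a
 \le O(\sqrt\lambda)\,e^{-d^2K/(200\nu)}a .
\]
Hence $a\le2^{N/\nu}+a/2$.

Markov's inequality now gives $\Pp(\|L_t\|>b)\le2^{\nu-N}$. Take a union bound over $u$, $t$, and $\sigma$. The case $\sigma=0$ is the first assertion. The case $\sigma=s$ gives the second, because $s(\ell_3-\ell_2)=c_0N$.
\end{proof}

The Gram matrices $\Gamma_t=\Lambda_t^\T\Lambda_t$ are positive semidefinite. On low levels they behave like multiplication by $\prod_{u\le t}(1+h_u)$.

\begin{lemma}[Gram matrices]\label{lem:gram}
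With high probability, for every $t\le M$ and every possible clause with centered indicator $h$,
\begin{equation}\label{eq:gram}
 \|\Gamma_t\|\le e^{c_0N/7},\qquad
 \|\Pi_1[\Gamma_t,h]\Pi_1\|\le e^{-c_0N/2},\qquad
 \|\Pi_1\Xi_t\Pi_1\|\le e^{-c_0N/2},
\end{equation}
where $\Xi_t=\Gamma_t-I-\sum_{u\le t}\Gamma_{u-1}h_u$.
\end{lemma}
\begin{proof}
Work on the events of Lemma~\ref{lem:relations} and Proposition~\ref{prop:range}. The first bound is immediate. If $\Theta$ is either defect, inserting $\Pi_3+(1-\Pi_3)$ gives $\|\Theta\Lambda_u\Pi_2\|=O(be^{-c_0N})$. Telescoping,
\[
 \widetilde X_i^t\Lambda_t-\Lambda_tX_i=\sum_{u\le t}\Lambda_{u,t}\Theta_{u,i}\Lambda_{u-1},
 \qquad\text{so}\qquad
 \|(\widetilde X_i^t\Lambda_t-\Lambda_tX_i)\Pi_2\|=O(Mb^2e^{-c_0N}).
\]
Since $\widetilde X_i^t$ is symmetric, it follows that $\|\Pi_2[\Gamma_t,X_i]\Pi_2\|=O(Mb^3e^{-c_0N})$.

Now telescope over the $K$ factors of a clause, using $\ell_1+K\le\ell_2$. This gives
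\[
 \|\Pi_1[\Gamma_t,h]\Pi_1\|=O(KMb^3e^{-c_0N}),\qquad
 \|(\widetilde P_t\Lambda_{t-1}-\Lambda_{t-1}P_t)\Pi_1\|=O(KMb^2e^{-c_0N}).
\]
Finally,
\[
 \Gamma_t-\Gamma_{t-1}(1+h_t)=\Lambda_{t-1}^\T\Theta_t'\Lambda_{t-1}
 -q^{-1}\Lambda_{t-1}^\T(\widetilde P_t\Lambda_{t-1}-\Lambda_{t-1}P_t).
\]
Summing over the clauses bounds $\|\Pi_1\Xi_t\Pi_1\|$ by $O(KM^2b^3e^{-c_0N})\le e^{-c_0N/2}$.
\end{proof}

\subsection{Comparison with the truncated product}
The relations~\eqref{eq:gram} say nothing above level $\ell_1$, while every clause can change the level by $K$. We must show that this uncontrolled region has little influence on levels below $\ell_0$. Approximate commutation allows the clause to be placed on whichever side of the matrix is favorable.

\begin{proposition}[Approximate positivity]\label{prop:positive}
With high probability, $\|\Pi_0(\Gamma_M-\psi)\Pi_0\|\le e^{-c_0N/5}$. In particular,
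\[
 \langle\psi f^2\rangle\ge-e^{-c_0N/5}\langle f^2\rangle\qquad\text{for all real $f$ with }\deg f\le\ell_0 .
\]
\end{proposition}
\begin{proof}
Put $\mathcal E_t^j=\Gamma_t-\sum_{k<j}e_k(h_1,\dots,h_t)$. These matrices are symmetric, they satisfy $[\mathcal E_t^j,h]=[\Gamma_t,h]$, and
\begin{equation}\label{eq:error}
 \mathcal E_t^{j+1}=\Xi_t+\sum_{u\le t}\mathcal E_{u-1}^jh_u .
\end{equation}
Let $\tau$ be the first time $t$ at which~\eqref{eq:gram} fails or $\max_x\sum_{u\le t}|h_u(x)|>\lambda N$. A fixed assignment violates more than $6\lambda$ clauses with probability at most $2^{-6N}$. Thus $\tau>M$ with high probability. For $t<\tau$ and $j\le J$, \eqref{eq:absorb} gives $\|\mathcal E_t^j\|\le2e^{c_0N/7}$.

Define the level weight and the weighted errors by
\[
 \omega(w)=\exp\bigl\{-\tfrac1{10}c_0w-s(w-\ell_0)_+\bigr\},\qquad D=\omega(\Num),\qquad D_1=\Pi_1D,\qquad
 a_j=\max_t\|\mathbf 1_{t<\tau}D_1\mathcal E_t^jD_1\|_\nu .
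\]
The function $\ln\omega$ is concave, with slopes between $-2s$ and $-c_0/10$. Fix $j<J$, and put
\[
 L_t=\mathbf 1_{t<\tau}D_1\mathcal E_t^jD\,\Pi_{\le\ell_1+K},\qquad H_t=D^{-1}h_tD_1,\qquad Z_t=L_{t-1}H_t .
\]
Then $Z_t=\mathbf 1_{t-1<\tau}D_1\mathcal E_{t-1}^jh_tD_1$ is a martingale difference. Above level $\ell_1$ the weight is at most $e^{-c_0N}$, so
\[
 \|L_t\|_\nu\le a_j':=a_j+2^{N/\nu}\cdot2e^{c_0N/7}e^{-c_0N}\le a_j+e^{-c_0N/2}.
\]
We estimate the three terms in~\eqref{eq:jx}.

\emph{Row variance.} The matrix $\E_zP_tD_1^2P_t$ is diagonal and vanishes above level $\ell_1+K$. Its entry at $T$ is at most $p\,\E_R\,\omega(|T\triangle R|)^2$, where $R$ is a uniform subset of $S_t$. Let $-\sigma$ be a supergradient of $\ln\omega$ at $|T|$. For $|T|\le\ell_1+K\le(\frac12-7d)N$, concavity and~\eqref{eq:hoeffding} give
\[
 \frac{\E\,\omega(|T\triangle R|)^2}{\omega(|T|)^2}
 \le(\cosh\sigma)^Ke^{-\sigma K}\,\E e^{2\sigma|T\cap S_t|}
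 \le e^{\sigma^2K-14d\sigma K}\le e^{-c_0dK/10}.
\]
Since $\E h_tD_1^2h_t\preceq2\E P_tD_1^2P_t$, we obtain $\|\E H_tH_t^\T\|\le2p\,e^{-c_0dK/10}$. Hence
\[
 \|\Sigma_r\|_{\nu/2}^{1/2}\le\sqrt{2\lambda}\,e^{-c_0dK/20}a_j' .
\]

\emph{Column variance.} By~\eqref{eq:gram}, $\|Z_t-Z_t^\T\|\le e^{-c_0N/2}$. Thus $Z_t^\T Z_t\preceq2Z_tZ_t^\T+2e^{-c_0N}I$, and
\[
 \|\Sigma_c\|_{\nu/2}^{1/2}\le\sqrt2\,\|\Sigma_r\|_{\nu/2}^{1/2}+\sqrt{2M}\,2^{N/\nu}e^{-c_0N/2}.
\]

\emph{Individual increments.} Split
\[
 qH_t=\bigl(p\Pi_1-\bar Q_tD^{-1}P_tD_1\bigr)-H_t',\qquad H_t'=Q_tD^{-1}P_tD_1 .
\]
By~\eqref{eq:mu}, the bracket has norm at most $2\sqrt\mu\,e^{2sK}\le e^{-3d^2K}$. Its contribution to the first term of~\eqref{eq:jx} is $O(M^{1/\nu}e^{-3d^2K})a_j'\le e^{-d^2K}a_j'$.

On a block $\{\chi_{T\triangle R}:R\subseteq S_t\}$, the operator $D^{-1}P_tD$ has rank one and squared norm $\E_Re^{g}\,\E_Re^{-g}$, where $g(R)=2\ln\omega(|T\triangle R|)$. Changing one element of $R$ changes $g$ by at most $4s$. The bounded-differences inequality gives $\|H_t'\|_\infty\le e^{2s^2K}$. The diagonal formula above and~\eqref{eq:hoeffding} give
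\[
 \|\E H_t'H_t'^\T\|\le p\,e^{4sK}\|\Pi_5\,\E Q_t\,\Pi_5\|\le p\,e^{-d^2K}.
\]
By the transpose of the first bound in~\eqref{eq:interp}, this part contributes at most
\[
 O(1)(\lambda e^{-d^2K})^{1/\nu}e^{2s^2K}a_j'\le O(\sqrt\lambda)\,e^{-c_0d^2K/40}a_j' .
\]

Combining these estimates with~\eqref{eq:error} and the bound on $\Xi_t$ yields
\[
 a_{j+1}\le e^{-c_0d^2K/100}a_j+e^{-9c_0N/20}.
\]
Initially $a_0\le e^N$. The choice of $J$ therefore gives $a_J\le e^{-2c_0N/5}$. By Markov's inequality, $\|D_1\mathcal E_M^JD_1\|\le e^{-3c_0N/10}$ with high probability. Removing the weights on levels at most $\ell_0$ costs at most $\omega(\ell_0)^{-2}\le e^{c_0N/10}$. Since $\mathcal E_M^J=\Gamma_M-\psi$ and $\Gamma_M\succeq0$, both assertions follow.
\end{proof}

\section{The gap and self-referential blocking}\label{sec:gap}
\subsection{An exponentially small relaxation value}
\begin{theorem}[Near-maximal gap]\label{thm:main}
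For $0<\delta<1/2$ and $A\ge1$, there are constants $C=C(\delta,A)$ and $c=c(\delta)>0$ such that the following holds. Let $F$ be a random $K$-SAT formula with
\[
 C\ln N\le K\le N/C,\qquad M\le N^A2^K .
\]
With high probability there is a linear functional $\pE$ on real functions on $\{\pm1\}^N$ such that
\[
 \pE1=1,\qquad\pE f^2\ge0\quad\bigl(\deg f\le(\tfrac12-\delta)N\bigr),\qquad
 \max_i|\pE x_i|\le\tfrac13,\qquad\pE V_F\le e^{-cN}.
\]
In particular, $\SoS_{(1/2-\delta)N}(F)\le e^{-cN}$.
\end{theorem}
\begin{proof}
Put $\eta=e^{-c_0N/5}$ and
\[
 \pE f=\frac{\langle(\psi+\eta)f\rangle}{\langle\psi+\eta\rangle}.
\]
Proposition~\ref{prop:positive} gives positivity on squares. Lemma~\ref{lem:psi} shows that the denominator is at least $9/10$ and bounds $\pE x_i$. It also gives $\pE V_F\le2M(e^{-N/40}+\eta)\le e^{-c_0N/10}$. Take $c=c_0/10$. Applying $\pE$ to an identity in~\eqref{eq:sos} gives $y\le\pE V_F$.
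\end{proof}

Each $v_t=v_t^2$ has nonnegative pseudo-expectation, so reweighting the clauses does not remove the gap. With high probability there is no identity $\sum_tw_tv_t-1=\sum_kf_k^2$ at this level with all $|w_t|\le e^{cN/2}$.

\begin{corollary}[Sharp level]\label{cor:sharp}
Fix $A\ge1$. Suppose that $K/\ln N\to\infty$, $K=o(N)$, and $N2^K\le M\le N^A2^K$. The least $\ell$ with $\SoS_\ell(F)\ge1$, and the least $\ell$ with $\SoS_\ell(F)=\min V_F$, both satisfy $\ell/N\to1/2$ in probability. If also $Mp/N\to\infty$, then $\min V_F=(1-o(1))Mp$ with high probability.
\end{corollary}
\begin{proof}
The expected number of solutions is $2^Nq^M\le(2/e)^N$, so $\min V_F\ge1$ with high probability. Theorem~\ref{thm:main} applies for each fixed $\delta$ and gives the lower bound on the level. Equation~\eqref{eq:exact} gives the upper bound. The final assertion follows from Chernoff's inequality and a union bound over assignments.
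\end{proof}
In this regime the bound passes from exponentially small to exact within $o(N)$ levels. The moment matrices at that point have order $2^{(1-o(1))N}$.

\subsection{Unsatisfiable companions}
Take
\begin{equation}\label{eq:critical}
 K=\lceil(1+\varepsilon)\log_2N\rceil,\qquad M=\Bigl\lfloor\frac{N\ln2+y}{-\ln q}\Bigr\rfloor,
\end{equation}
with $\varepsilon>0$ and $y\in\mathbb R$ fixed. We use the blocking result of~\cite{FLL26}, in the form stated in~\cite{Zhao26}. With probability tending to $e^{-y}e^{-e^{-y}}$, the formula has a unique solution and a redundant clause. Replacing that clause by the clause on the same variables that the solution violates produces an unsatisfiable companion.

\begin{corollary}[Blocking]\label{cor:blocking}
For $0<\delta<1/2$ there are $\varepsilon_0,c'>0$ with the following property. In the ensemble~\eqref{eq:critical} with $\varepsilon\ge\varepsilon_0$, with high probability every formula $F'$ obtained from $F$ by replacing one clause by another $K$-clause satisfies
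\[
 \SoS_{(1/2-\delta)N}(F')\le e^{-c'N}.
\]
In particular, with probability tending to $e^{-y}e^{-e^{-y}}$, the formula $F$ is uniquely satisfiable and has an unsatisfiable companion, and all its companions obey this bound.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\delta/2$ and $A=2$, choosing $\varepsilon_0$ so that $K\ge C\ln N$. Let $v$ be the violation indicator of the new clause, and let $(1+z_ix_i)/2$ be one of its factors. A $\{0,1\}$-valued function is its own square. Applying this to $(1+z_ix_i)/2-v$ and to $vv_t$ gives
\[
 \pE v\le\pE\,\frac{1+z_ix_i}2\le\frac23,\qquad 0\le\pE[(1-v)v_t]\le\pE v_t .
\]
Define $\pE'f=\pE[(1-v)f]/\pE[1-v]$. Since $(1-v)f^2=((1-v)f)^2$, this functional is nonnegative on squares of degree-$(1/2-\delta)N$ polynomials. It satisfies $\pE'v=0$, and hence $\pE'V_{F'}\le3\,\pE V_F$.
\end{proof}
The blocking clause is chosen after the unique solution is known. The corollary covers this choice because it holds for all replacement clauses at once.

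\section{Discussion: geometry and relaxations}\label{sec:discussion}
\subsection{Isolation and the level $N/2$}
The full product $\prod_t(1+h_t)$ vanishes on an unsatisfiable formula. On a uniquely satisfiable formula it is supported on one point. Its truncation after $O(N/K)$ orders is nearly positive in both cases, and it assigns almost no weight to any violated clause. The pair estimate that underlies solution independence in~\cite{FLL26,Zhao26} controls the normalization and energy of this truncation. Positivity requires more, because a test polynomial can depend on the whole formula.

The constant $1/2$ enters through~\eqref{eq:hoeffding} and~\eqref{eq:mu}. A clause indicator has almost all its Fourier weight on sets containing about half of its variables. A monomial of degree $(1/2-\delta)N$ contains noticeably fewer variables of a random clause. The projection $Q_S$ separates these two situations with error exponentially small in $K$. Equation~\eqref{eq:exact} shows that the constant cannot be increased.

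\subsection{Scope of the bound}
First, the proof needs the separation error to be smaller than a fixed power of $1/N$. This is why $C$ and $\varepsilon_0$ depend on $\delta$. We do not claim the same level for constant width or for every fixed $\varepsilon>0$.

Second, the functional in Theorem~\ref{thm:main} satisfies the clauses only up to an exponentially small error. An exponentially small positive value of~\eqref{eq:sos} would still prove unsatisfiability. We do not exclude such certificates, or refutations that multiply the clause equations by arbitrary polynomials. The theorem excludes every bound larger than $e^{-cN}$, including the true optimum of each unsatisfiable formula.

Third, the result concerns one hierarchy. It supports the exhaustive-search hypothesis of~\cite{FLL26} and does not prove it for general algorithms.

\section{Conclusion}\label{sec:conclusion}
For random $K$-SAT of sufficiently large logarithmic width, the sum-of-squares bound on the number of violated clauses stays exponentially small through level $(1/2-\delta)N$. This holds in the critical window, at polynomially larger densities, and for all self-referential companions. When $\ln N\ll K\ll N$ and $N2^K\le M\le N^A2^K$, the level $N/2$ is sharp to leading order. Two questions remain: whether the conclusion extends to all large widths, and what is the largest level at which the relaxation value is exactly zero.

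\section*{Data availability}
No data were generated. The external results used are stated in the text, and all other proofs are given in the article and its appendices.

\appendix
\section{Private variables}\label{app:private}
We prove Lemma~\ref{lem:private}. Fix $j\le j_0$ clause indices and expose their $jK$ variables in order. Given the earlier choices, a variable repeats one from a previous clause with conditional probability at most $\gamma N/(N-K)\le2\gamma$. More than $mj$ repetitions therefore have probability at most $2^{jK}(2\gamma)^{mj}$. Since $m\ge\kappa K/10$ and $M\le4^K$, the union bound is at most
\[
 \sum_{j\ge1}\bigl(M2^K(2\gamma)^m\bigr)^j\le\sum_{j\ge1}2^{-jK}=o(1).
\]
Thus, with high probability, any $j\le j_0$ clauses cover at least $(K-m)j$ variables. Hall's theorem, applied with $K-m$ copies of each clause in $I$, gives the sets $O_t$.

\section{The one-clause estimate}\label{app:step}
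We prove Lemma~\ref{lem:step}. Drop the time index. For an operator $Y$, write $Y_\sigma=e^{\sigma\Num}Ye^{-\sigma\Num}$. This conjugation fixes every diagonal matrix. If $Y$ acts only on the variables in $S$, it can be replaced by conjugation with $e^{\sigma\Num_S}$, which multiplies norm bounds conditional on $S$ by at most $e^{\sigma K}$.

\paragraph{Unperturbed variables.}
First replace $\widetilde P$ by $P$, and put $G_0=[Q,P]$. On each block, write $P=ww^\T$ with $w=w_++w_-$ and $w_+=Qw$. Then $\|w_-\|^2=\mu$ and $G_0=w_+w_-^\T-w_-w_+^\T$. With $\vartheta^2=\mu(1-\mu)$,
\[
 e^{G_0}=1+\frac{\sin\vartheta}{\vartheta}G_0-\frac{1-\cos\vartheta}{\vartheta^2}\bigl(\mu\,w_+w_+^\T+(1-\mu)\,w_-w_-^\T\bigr).
\]
In particular, $e^{G_0}w=(1+O(\mu))w_++O(\mu)w_-$. The leading terms proportional to $w_+w_-^\T$ cancel in $e^{G_0}(1-P)$, leaving
\begin{equation}\label{eq:cancel}
 e^{G_0}(1-P)=1-PQ-\tfrac12\bar QP\bar Q+\sum_{B,B'\in\{Q,\bar Q\}}O(\mu)\,BPB' .
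\end{equation}
The scalar coefficients do not depend on the clause.

Let $Z^0$ be the corresponding unperturbed version of $Z$. Since $\E_zP=pI$ and $q^{-1/2}=1+p/2+O(p^2)$, equation~\eqref{eq:cancel} gives
\[
 \E Z^0=-\tfrac p2\,\Pi_4\,\E Q\,\Pi_4+O(p\mu)=O(p\,e^{-2d^2K}).
\]
By~\eqref{eq:mu}, $\|\bar QP\bar Q\|_*\le\sqrt\mu$. Hence
\[
 Z^0=-\Pi_4P_\sigma Q\Pi_4+Z',\qquad\|Z'\|_*=O(\sqrt\mu\,e^{sK})\le e^{-3d^2K}.
\]
For the leading term, direct computation gives
\[
 \|P_\sigma\|=(\cosh\sigma)^K\le e^{s^2K/2},\qquad
 \E_zP_\sigma^\T P_\sigma\preceq p\,e^{2sK}I,\qquad
 \E_zP_\sigma P_\sigma^\T=p\Bigl(\frac{1+e^{-2\sigma}}2\Bigr)^Ke^{2\sigma\Num_S}.
\]
Average over $S$ using~\eqref{eq:hoeffding}. For $Y=\Pi_4P_\sigma Q\Pi_4$, this yields $\|\E Y^\T Y\|\le p\,e^{2sK-2d^2K}$ and $\|\E YY^\T\|\le p\,e^{s^2K}$.

\paragraph{The perturbation.}
Put $G=[Q,\widetilde P]$. Equation~\eqref{eq:close} and Lemma~\ref{lem:word} show that $P_\sigma$, $\widetilde P_\sigma$, $(G_0)_\sigma$, and $G_\sigma$ have $\|\cdot\|_*$-norm $O(e^{sK})$. The differences $\widetilde P_\sigma-P_\sigma$ and $G_\sigma-(G_0)_\sigma$ have mean zero and $\|\cdot\|_*$-norm $O(K\xi e^{3sK})$. Since $\|(G_0)_\sigma\|\le\sqrt\mu\,e^{sK}$, both $(G_0)_\sigma$ and $G_\sigma$ have operator norm at most one.

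Expand the exponentials in $e^{G}(1-\widetilde P)-e^{G_0}(1-P)$ and telescope each term. Every resulting product contains exactly one difference. A factor $P$ or $\widetilde P$ can occur only in the last position. Products with a single factor have mean zero, and~\eqref{eq:product} bounds all the others. Summing with the coefficients $1/r!$ gives
\[
 \max\bigl\{\|Z-Z^0\|_*,\ p^{-1}\|\E(Z-Z^0)\|\bigr\}=O(K\xi e^{5sK})\le\xi^{1/2}=e^{-d^2K/64}.
\]
Combining this with the estimates for $Z^0$ proves the lemma.

\end{document}
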